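\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rbar}{\overline{\mathbb{R}}}
\newcommand{\TA}{\mathcal{A}}
\newcommand{\Mel}{\mathcal{M}}

\title{Undecidability of Complete Abstraction\\ for Gradient-Like Polynomial Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wisniewski and Sloth observed that a complete abstraction of a dynamical system by a timed automaton has to locate invariant manifolds. They concluded informally that no algorithm can generate such abstractions in general. We prove this, already for polynomial systems of one fixed (large) dimension and bounded degree that are gradient-like: the state space is compact and positively invariant, and the only recurrence consists of finitely many hyperbolic equilibria.

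We construct a computable sequence of such systems with an undecidable dichotomy. In the first case, the system is topologically conjugate to one fixed decoupled system. It then has arbitrarily fine partitions, cut out by continuous Lyapunov functions, whose timed traces are exactly those of a timed automaton. In the second case, there is a precision at which no timed automaton with rational constants, and no acyclic one, even approximates the set of trajectories. Hence the existence of arbitrarily fine trace-complete abstractions, topological conjugacy, and shadowing are undecidable in this class. For a second sequence, a three-location automaton with a real guard always reproduces the cells reachable from a given cell, but it cannot be computed. For this sequence, the existence of an orbit connecting two given equilibria is also undecidable. The results concern the worst case, not generic systems.
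\end{abstract}

\section{Introduction}
A dynamical system can be verified by cutting its state space into cells and checking a timed automaton that moves between them. If the abstraction is sound, the automaton can prove that the system is safe. If it is complete, its counterexamples are genuine as well. Wisniewski and Sloth \cite{WS} studied completeness for systems with several non-degenerate equilibria and no limit cycles. They showed that the partitioning functions of a complete abstraction must be constant on invariant manifolds of the equilibria. Since these manifolds are hard to find, they concluded that an algorithm for complete abstraction should not be expected. Yet such systems look harmless when every trajectory comes to rest and nothing is chaotic. Is the difficulty only numerical, or is the task impossible?

A small example shows what can go wrong. The planar system
\[
\dot s=s(1-s),\qquad \dot w=(2s-1)w
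\]
has saddles at $(0,0)$ and $(1,0)$, joined by an orbit. The product $s(1-s)w$ is conserved. Therefore, a trajectory that lingers near the first saddle for a long time lingers about equally long near the second, and then leaves. A timed automaton with rational constants cannot remember an unbounded duration, so it also admits a run that never leaves. We build polynomial systems in which an obstruction of this kind is present exactly when a given Diophantine equation has a solution. When there is no solution, we exhibit a conjugacy to a decoupled system and obtain complete abstractions from it.

Timed automata were proposed as abstractions of continuous systems in \cite{MB}. Sloth and Wisniewski introduced partitions by level sets of Lyapunov functions. They obtained sound abstractions of Morse--Smale systems and complete abstractions of hyperbolic linear systems \cite{SW10,SW13}.

Most undecidability results for differential equations come from simulating a Turing machine along a trajectory. Polynomial systems do so on unbounded state spaces \cite{GCB}. They also do so on a sphere, where the computation is compressed towards a degenerate equilibrium \cite{CMP}. Lyapunov stability of polynomial systems \cite{Korda} and global asymptotic stability of homogeneous ones \cite{SLL} have recently been shown undecidable; the hard instances necessarily have a non-hyperbolic equilibrium. Under hyperbolicity, known results point in the opposite direction. Axiom~A diffeomorphisms cannot robustly simulate a universal machine \cite{CR}, and structurally stable planar systems on a compact set have computable basins \cite{GZ}. To our knowledge, no undecidability result was known for polynomial systems on a compact set whose only recurrence is a finite set of hyperbolic equilibria.

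In this paper, we prove three results for that class. The state spaces are compact, positively invariant manifolds with corners, of fixed but large dimension.
\begin{itemize}
\item It is undecidable whether a system has arbitrarily fine abstractions with exactly the right timed traces, even if the partition may be chosen freely. The automata are required to have rational constants or to be acyclic. Topological conjugacy to one fixed system and the shadowing property are undecidable too (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
\item For completeness in the sense of \cite{WS}, which compares reachable sets, there are systems for which a complete abstraction with a real guard is guaranteed to exist but cannot be computed. It is also undecidable whether an unstable manifold meets a stable manifold (Theorem~\ref{thm:reach}).
\item For one fixed quadratic system with transversal stable and unstable manifolds, it is undecidable whether a given half-space is reachable from a fixed set (Proposition~\ref{prop:quadratic}).
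\end{itemize}

No trajectory of our systems runs a machine. The unknowns of the Diophantine equation are the relative delays of independent logistic equations, and all candidates are tested in parallel by different orbits. Several ingredients are borrowed. The passage from integer to real unknowns is due to Richardson \cite{Rich}; it was applied to dynamical systems given by elementary expressions in \cite{dCD}. Encodings of Diophantine equations in matrix powers and exponentials appear in \cite{BHHKP,OPSW,KKOW}. The splitting of invariant manifolds is measured by an integral, as in Melnikov's method \cite{Mel}, and the link between the passage times at two connected saddles underlies the modulus of Palis \cite{Palis}. Our contribution is to realize these ideas by autonomous polynomial equations with only hyperbolic equilibria, with enough control of the whole phase portrait to prove both sides of the dichotomy.

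Section~\ref{sec:prelim} collects definitions, and Section~\ref{sec:abs} fixes the notions of completeness. Section~\ref{sec:part} constructs complete abstractions for a family of model systems. Section~\ref{sec:gen} generates the polynomial systems from a Diophantine equation, Section~\ref{sec:und} proves the theorems, and Section~\ref{sec:concl} concludes.

\subsection{Notation}
We write $\Rbar=[-\infty,\infty]$, with $\min\emptyset=\infty$ and $\max\emptyset=-\infty$. For $\eta\in\Rbar^N$ and $t\in\R$, the point $\eta+t$ is obtained by adding $t$ to every coordinate. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the operator norm. A dot denotes the derivative along trajectories, also for functions that are merely continuous on the state space. The stable and unstable manifolds of an equilibrium $p$ are $W^{\mathrm s}(p)$ and $W^{\mathrm u}(p)$.

\section{Preliminaries}\label{sec:prelim}
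This section specifies the systems and the automata under consideration. One technical fact about timed automata is proved in Appendix~\ref{app:ta}.

\subsection{Dynamical Systems}
A dynamical system $\Gamma=(X,f)$ consists of a compact manifold $X$ in a Euclidean space, possibly with corners, and a polynomial vector field $f$ for which $X$ is positively invariant. Its flow is $\phi_\Gamma:[0,\infty)\times X\to X$. When $\Gamma$ is the input of an algorithm, $f$ and the polynomials defining $X$ have rational coefficients.

\begin{definition}[Gradient-Like System]
A system is gradient-like if the flow on the largest invariant subset of $X$ has finitely many chain recurrent points, and each of them is a hyperbolic equilibrium of $\Gamma$.
\end{definition}

In such a system, every trajectory converges to an equilibrium, and there are neither periodic orbits nor cycles of connecting orbits. We use Conley's theorem that the chain recurrent set of a flow on a compact metric space does not change when the flow is restricted to that set \cite{Conley}.

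Two systems are \emph{conjugate} if a homeomorphism of the state spaces carries one flow to the other, preserving time. A system has the \emph{shadowing property} if for every $\epsilon>0$ there is $\delta>0$ as follows. For every sequence $(x_j)_{j\ge0}$ in $X$ with $|\phi_\Gamma(1,x_j)-x_{j+1}|\le\delta$, some $x\in X$ satisfies $|\phi_\Gamma(j,x)-x_j|\le\epsilon$ for all $j$. Shadowing is preserved by conjugacy.

\subsection{Timed Automata}
A timed automaton $\TA$ has finitely many locations, clocks, and transitions \cite{AD}. Locations carry invariants. Transitions carry guards and sets of clocks to be reset. Invariants and guards are conjunctions of comparisons of a clock with a nonnegative real constant. A state is a location together with a clock valuation, and we allow any set of initial states. A \emph{run} starts in an initial state, alternates delays and transitions, and has infinite total duration; it may end with an infinite delay.

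Each location has a label, and different locations may share a label. The \emph{signal} of a run assigns to $t\ge0$ the label of the location occupied after all transitions at time $t$.

\begin{definition}[Admissible Timed Automaton]
A timed automaton is admissible if its constants are rational or its transition graph is acyclic.
\end{definition}

The first alternative is the standard model of \cite{AD}. The second covers the automata generated in \cite{WS}, which have real constants but never return to a slice that they have left.

\begin{lemma}\label{lem:pump}
For every admissible $\TA$ there is $T>0$ with the following property. Given a run and a time $t_0\ge0$, there is a run with the same signal on $[0,t_0]$, whose signal on $[t_0,\infty)$ takes only values that the given signal takes on $[t_0,t_0+T]$.
\end{lemma}

\subsection{Diophantine Sets}
Throughout the paper, $S\subset\mathbb N$ is a fixed set that is recursively enumerable but not decidable. By the theorem of Davis, Putnam, Robinson, and Matiyasevich \cite{Mat}, there are $k\ge2$ and a polynomial $P$ in $k$ variables with integer coefficients such that
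\begin{equation}\label{eq:dprm}
n\in S\iff P(n,\nu)=0\text{ for some }\nu\in\mathbb Z^{k-1}.
\end{equation}

\section{Abstractions of Dynamical Systems}\label{sec:abs}
A system can be compared with an automaton through reachable sets or through whole trajectories. We treat both.

A partition $E$ is a finite family of sets, called cells, that cover $X$. Its \emph{mesh} is the largest diameter of a cell. For $X_0\subseteq X$, let $\alpha_E(X_0)$ be the set of cells that meet $X_0$. If the locations of $\TA$ are the cells, let $\Phi_\TA(t,E_0)$ be the set of locations that can be occupied at time $t$, starting in $E_0\subseteq E$ with all clocks equal to zero.

\begin{definition}[Complete Abstraction \cite{WS}]\label{def:complete}
The automaton $\TA$ is complete from $X_0$ if
\[
\alpha_E(\phi_\Gamma(t,X_0))=\Phi_\TA(t,\alpha_E(X_0))\qquad\text{for all }t\ge0 .
\]
\end{definition}

The next definition asks that the two models have the same behaviors, so that they satisfy the same linear-time properties of the cells.

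\begin{definition}[Trace-Complete Abstraction]
Let the cells of $E$ be disjoint, and let the locations of $\TA$ be labeled by cells. The trace of $x\in X$ assigns to $t\ge0$ the cell containing $\phi_\Gamma(t,x)$. The abstraction is trace-complete if the signals of $\TA$ are exactly the traces of the points of $X$.
\end{definition}

Abstractions are \emph{arbitrarily fine} if their meshes can be made arbitrarily small. Our negative result excludes even the following weaker relation, which involves no partition.

\begin{definition}[Accurate Abstraction]
Let the locations of $\TA$ be labeled by points of $X$. Then $\TA$ is $\epsilon$-accurate if every trajectory is within distance $\epsilon$ of some signal at all times $t\ge0$, and every signal is within distance $\epsilon$ of some trajectory at all times $t\ge0$.
\end{definition}

A trace-complete abstraction of mesh at most $\epsilon$ becomes $\epsilon$-accurate when each cell is replaced by one of its points.

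\section{Partitioning the State Space}\label{sec:part}
This section constructs trace-complete abstractions from level sets of functions. It supplies the positive side of the dichotomy.

\begin{definition}[Clock Function]
A clock function is a continuous map $\tau:X\to\Rbar$ such that $\tau(\phi_\Gamma(t,x))=\tau(x)+t$ for all $x\in X$ and $t\ge0$.
\end{definition}

The function $\varphi=-\tanh\tau$ is nonincreasing along trajectories and satisfies $\dot\varphi=\varphi^2-1$. Thus $\dot\varphi$ is constant on each level set of $\varphi$, as required in \cite[Proposition~2]{WS}.

\begin{definition}[Lyapunov Abstraction]\label{def:lyap}
Let $\tau=(\tau_1,\dots,\tau_N)$ be clock functions, and let $L$ be a positive integer. Divide $\Rbar$ into the slices $[-\infty,-L)$, $[L,\infty]$, and the bounded slices $[j/L,(j+1)/L)$ with $-L^2\le j<L^2$. A box is a product of $N$ slices. The Lyapunov abstraction $\TA(\tau,L)$ is defined by
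\begin{itemize}
\item \textbf{Locations:} The nonempty preimages of boxes under $\tau$. These are the cells, and each is its own label.
\item \textbf{Clocks:} One clock $c_i$ for each $\tau_i$.
\item \textbf{Invariants:} $c_i\le 1/L$ for each $i$ whose slice is bounded.
\item \textbf{Transitions:} There is a transition between two cells if the second box arises from the first by advancing a nonempty set of coordinates by one slice. The clocks of these coordinates are reset. The guard requires $c_i\ge1/L$ for those of them that leave a bounded slice.
\item \textbf{Initial states:} Each $x\in X$ gives an initial state in its cell. The value of $c_i$ is the distance from $\tau_i(x)$ to the lower end of its slice if the slice is bounded, and zero otherwise.
\end{itemize}
\end{definition}

This automaton is acyclic and has rational constants. It is the construction of \cite{WS} on extended cells, with three changes. The functions are only continuous, and no transversality is imposed. The slices are half-open. The clocks need not start at zero, since a trajectory may start in the middle of a slice.

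Clock functions alone do not guarantee trace completeness, because the automaton may combine them in ways that no trajectory does. A condition on their joint image rules this out. A \emph{min--max inequality} for $\eta\in\Rbar^N$ is an inequality
\begin{equation}\label{eq:minmax}
\min_{i\in J}(\eta_i+k_i)\le\max_{i\in J'}(\eta_i+k_i'),
\end{equation}
where $J,J'\subseteq\{1,\dots,N\}$ and the $k_i,k_i'$ are integers.

\begin{proposition}\label{prop:minmax}
Suppose that $\tau:X\to\Rbar^N$ is injective, and that $\tau(X)$ is the solution set of finitely many min--max inequalities and inequalities of the form $\eta_i\ge0$. Then $\TA(\tau,L)$ is trace-complete for all large $L$, and its mesh tends to zero as $L\to\infty$.
\end{proposition}

\begin{proof}
The mesh tends to zero because $\tau$ embeds a compact space in $\Rbar^N$. Every trace is a signal by construction.

Let $L$ exceed all $|k_i|$ and $|k_i'|$. Consider a run from the initial state given by $x$, and put $\eta'=\tau(x)$. If $\eta_i'\ge-L$, set $\eta_i=\eta_i'$. Otherwise set $\eta_i=-L-t_i$, where $t_i\in[0,\infty]$ is the time at which the run advances coordinate $i$ out of $[-\infty,-L)$. The guards and invariants force the signal at time $t$ to be the cell of the box containing $\eta+t$. It suffices to show that $\eta\in\tau(X)$.

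The inequalities $\eta_i\ge0$ are inherited from $\eta'$. Suppose that $\eta$ violates one of the inequalities \eqref{eq:minmax}. Then for some $t\in\R$
\[
\min_{i\in J}(\eta_i+t+k_i)\ge0>\max_{i\in J'}(\eta_i+t+k_i').
\]
This condition depends only on the box of $\eta+t$, so every point of that box violates the inequality. If $t\ge0$, the box belongs to a cell and hence meets $\tau(X)$, a contradiction. If $t<0$, the box contains $\eta'+t$. This is again a contradiction, because \eqref{eq:minmax} is invariant under translation.
\end{proof}

Under these hypotheses, the initial clock valuations in each location form a finite union of rational polyhedra. The abstraction is therefore a finite object.

\begin{definition}[Diagonal System]
Let $\Omega$ be a unit cube with coordinates $u_i$, and regard the sphere $S^d$ as $\R^{d+1}\setminus\{0\}$ modulo positive scalars. A diagonal system on $\Omega\times[-1,1]^m\times S^d$ is given by
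\[
\dot u_i=\kappa_iu_i(1-u_i),\qquad \dot z=-z,\qquad \dot\xi_j=\lambda_j(u)\xi_j\quad(0\le j\le d),
\]
where $\kappa_i>0$ and the $\lambda_j$ are polynomials with $\lambda_0<\dots<\lambda_d$ on $\Omega$. It is decoupled if $\lambda_j=j$ for all $j$.
\end{definition}

In the decoupled case, the last factor is the gradient flow of $\frac12\sum_j j\xi_j^2$ on the unit sphere.

\begin{proposition}\label{prop:diag}
Every diagonal system has arbitrarily fine trace-complete Lyapunov abstractions. It is conjugate to the decoupled system with the same $\kappa_i$, $m$, and $d$.
\end{proposition}

\begin{proof}
We construct clock functions that satisfy Proposition~\ref{prop:minmax} and whose joint image does not depend on the $\lambda_j$. Both systems are then conjugate to translation on this image.

For $u_i$, take $\kappa_i^{-1}\log(u_i/(1-u_i))$, which maps $[0,1]$ bijectively onto $\Rbar$. For $z_i$, take the two functions $\tau^\pm=-\log\max(\pm z_i,0)$. They map $[-1,1]$ bijectively onto the set given by $\tau^\pm\ge0$ and $\min\emptyset\le\max(\tau^+,\tau^-)$.

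For the sphere, put $p_{2j}=\max(\xi_j,0)$ and $p_{2j+1}=\max(-\xi_j,0)$. Thus $p_{2j}p_{2j+1}=0$, and $p_i$ evolves at the rate $\lambda_{\lfloor i/2\rfloor}$. For $1\le i\le 2d+1$, the ratio
\[
R_i=\max_{l\ge i}p_l\Big/\max_{l<i}p_l\in[0,\infty]
\]
is continuous. Along an orbit in $\Omega\times S^d$, either $R_i\equiv0$, or $R_i\equiv\infty$, or $\log R_i$ increases at a rate between two positive constants independent of the orbit. Let $\tau_i$ be $-\infty$, $\infty$, or the signed time elapsed since $R_i=1$, respectively. The bounds on the rate show that $\tau_i$ is a clock function. If $\tau_i$ is finite, let $r_i\in[0,1]$ be the value of $p_i/\max_lp_l$ at time $-\tau_i$, and put $\tau_i'=\tau_i+r_i$. Otherwise put $\tau_i'=\tau_i$. Then $\tau_i'$ is a clock function as well. We use the conventions $\tau_0=\tau_0'=\infty$ and $\tau_{2d+2}=-\infty$.

The coordinate $p_i$ is the largest one for $-\tau_i<t<-\tau_{i+1}$. Call $i$ a \emph{leader} if $\tau_i>\tau_{i+1}$. A leader with finite $\tau_i$ has $r_i=1$. Hence, for $1\le i\le2d+1$,
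\begin{equation}\label{eq:C1}
\tau_{i+1}\le\tau_i\le\tau_i'\le\tau_i+1,\qquad \tau_i\le\max(\tau_{i+1},\tau_i'-1).
\end{equation}
For fixed $u$, these values determine $p$ up to a positive factor, by three rules:
\begin{enumerate}
\item Leaders are positive, and consecutive leaders $i<i'$ satisfy $p_i=p_{i'}$ at time $-\tau_{i'}$.
\item If $l$ lies between consecutive leaders $i<i'$, then $p_l=(\tau_l'-\tau_l)p_i$ at that time.
\item Coordinates before the first leader or after the last leader vanish.
\end{enumerate}

Conversely, apply these rules to any solution of \eqref{eq:C1}. Then $p_i>0$ exactly when $\tau_i'>\tau_{i+1}$. If $p_i$ and $p_{i+1}$ are both positive, then $\tau_{i+1}$ is finite, and \eqref{eq:C1} gives $\tau_{i+1}'>\tau_{i+1}$, whether or not $i+1$ is a leader. In the other direction, $\tau_{i+1}'>\tau_{i+1}$ implies $p_{i+1}>0$. So the conditions $p_{2j}p_{2j+1}=0$ are equivalent to
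\begin{equation}\label{eq:C2}
\min(\tau_{2j}',\tau_{2j+1}')\le\tau_{2j+1},\qquad 0\le j\le d.
\end{equation}
When \eqref{eq:C2} holds, $p$ represents a point of $S^d$, and its positive coordinates have strictly increasing rates. By rule~1, each leader dominates the other leaders on its time interval. A coordinate $p_l$ from rule~2 is at most $p_i$ before time $-\tau_{i'}$ and at most $p_{i'}$ afterwards. Therefore the point has the prescribed values $\tau_i,\tau_i'$. For every $u$, we have obtained a bijection from $S^d$ onto the solution set of the min--max inequalities \eqref{eq:C1} and \eqref{eq:C2}.
\end{proof}

\section{Generation of Dynamical System from Diophantine Equation}\label{sec:gen}
We first express $n\in S$ by the sign of a matrix exponential. We then transfer this sign to an integral along an orbit, and finally to the roots of a quintic. The first step is a version of Richardson's argument \cite{Rich}.

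\begin{lemma}\label{lem:rich}
There are commuting integer $m\times m$ matrices $A_1,\dots,A_k$, a vector $b\in\mathbb Z^m$, and a computable sequence of rational linear forms $D_n$ on $\R^m$ with $\|D_n\|\le1$, such that the function
\[
g_n(\theta)=D_n\exp(\theta_1A_1+\dots+\theta_kA_k)\,b,\qquad\theta\in\R^k,
\]
takes a negative value if and only if $n\in S$.
\end{lemma}

\begin{proof}
Let $d\ge1$ bound the degree of $P$, and define the polynomial
\[
Q_n(\theta)=\big(\theta_k^d\,P(n,\theta_1/\theta_k,\dots,\theta_{k-1}/\theta_k)\big)^2+(\theta_k-6)^2-1 .
\]
On the lattice $2\pi\mathbb Z^k$, we have $Q_n<0$ at the points $2\pi(\nu,1)$ with $P(n,\nu)=0$, and $Q_n\ge35$ at all other points. Choose positive integers $C,e$, independent of $n$, such that $\Lambda=C(1+n^2+|\theta|^2)^e$ bounds $|\nabla Q_n|$ on $\theta+[-\pi,\pi]^k$. Put
\[
G_n(\theta)=Q_n(\theta)+5\Lambda^2\sum_{i=1}^k(1-\cos\theta_i).
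\]
If $n\in S$, then $G_n$ is negative at a lattice point by \eqref{eq:dprm}. If $n\notin S$, let $\delta$ be the distance from $\theta$ to the lattice. Since $1-\cos t\ge t^2/5$ for $|t|\le\pi$, we get $G_n\ge35-\Lambda\delta+\Lambda^2\delta^2>0$.

Let the column $\mathbf b(\theta)$ list the functions $\theta^\gamma$, $\theta^\gamma\cos\theta_i$, and $\theta^\gamma\sin\theta_i$, where $\theta^\gamma$ runs through the monomials up to a fixed degree. Choose this degree so that every $G_n$ is an integer combination of the entries. We have $\partial_i\mathbf b=A_i\mathbf b$ with integer matrices $A_i$. These commute, because mixed derivatives agree and the entries of $\mathbf b$ are linearly independent. Hence $\mathbf b(\theta)=\exp(\sum_i\theta_iA_i)b$ with $b=\mathbf b(0)$. Let $D_n$ be the coefficient vector of $G_n$ divided by its $\ell^1$-norm.
\end{proof}

Fix an integer $K\ge10+|b|+\sum_i\|A_i\|$, and put $M=K+1$. Let $u=(u_0,\dots,u_k,r,s)$ range over $\Omega=[0,1]^{k+3}$, and let $B$ be the closed unit ball of $\R^m$. We abbreviate
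\[
\sigma=s(1-s),\qquad\mu=1-2s .
\]
The \emph{base system} on $\Omega\times B$ is the quadratic system
\begin{subequations}\label{eq:base}
\begin{gather}
\dot u_i=u_i(1-u_i)\quad(0\le i\le k),\qquad \dot r=Mr(1-r),\qquad \dot s=\sigma,\label{eq:clocks}\\
\dot z=-Kz+\sum_{i=1}^k(u_i-u_0)A_iz+r(1-r)b.\label{eq:filter}
\end{gather}
\end{subequations}
It does not depend on $n$. Note that $\dot\sigma=\mu\sigma$.

By the choice of $K$, we have $\frac{d}{dt}|z|\le-10|z|$ whenever $|z|\ge1$, so $\Omega\times B$ is positively invariant. Moreover, the difference of two solutions of \eqref{eq:filter} over the same orbit $u(t)$ contracts at least by the factor $e^{-10t}$. Along the orbit through $u=u(0)$, put $\theta_i(t',t)=\int_{t'}^t(u_i-u_0)$ and
\begin{equation}\label{eq:Z}
Z(u)=\int_{-\infty}^0e^{Kt}\,r(t)(1-r(t))\exp\Big(\sum_i\theta_i(t,0)A_i\Big)b\,dt .
\end{equation}
The integrand has norm at most $|b|e^{(10+|b|)t}$. Hence $Z$ is continuous and $|Z|<1$. It vanishes at the vertices of $\Omega$. Since the $A_i$ commute, $Z(u(t))$ solves \eqref{eq:filter}, and it is the only solution that is bounded in backward time.

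For $0<s<1$, define by integration along the orbit of $u$
\[
\Mel_n(u)=\int_{-\infty}^{\infty}\sigma^{M+9}\,D_nZ\,dt .
\]
This function is bounded, continuous, and constant along orbits.

\begin{lemma}\label{lem:sign}
If $n\notin S$, then $D_nZ\ge0$ and $\Mel_n\ge0$ everywhere. If $n\in S$, then $\Mel_n<0$ on some orbit in the interior of $\Omega$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:Z} and $g_n\ge0$. For the second, pick $\theta^*$ with $g_n(\theta^*)<0$. With $\ell(t)=1/(1+e^{-t})$, consider the orbit
\[
u_0=\ell(t),\qquad u_i=\ell(t+\theta_i^*),\qquad r=\ell(M(t+T)),\qquad s=\ell(t-T).
\]
Here $|\theta_i(t',t)|\le|\theta_i^*|$, and $\theta(t',t)\to\theta^*$ as $t'\to-\infty$ and $t\to\infty$. Inserting \eqref{eq:Z} and shifting both variables of integration gives
\[
e^{2KT}\Mel_n=\iint_{t_2<t_1+2T}\ell'(t_1)^{M+9}e^{-Kt_1}\;\ell'(Mt_2)e^{Kt_2}\;g_n\big(\theta(t_2-T,t_1+T)\big)\,dt_2\,dt_1 .
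\]
Since $\ell'(t)\le e^{-|t|}$ and $M>K$, dominated convergence applies as $T\to\infty$. The limit is a positive multiple of $g_n(\theta^*)$.
\end{proof}

Let $I(s)=\int_0^s\big(s'(1-s')\big)^{11}ds'$, so that $\dot I=\sigma^{12}$. Define
\begin{equation}\label{eq:a}
a(u)=\sigma^2\Mel_n(u)/I(1),
\end{equation}
with $a=0$ where $\sigma=0$. Then $a$ is continuous on $\Omega$ and $\dot a=2\mu a$. The normalization is chosen to make the next lemma true.

\begin{lemma}\label{lem:Y}
There are continuous functions $Y_0$ on $\Omega$ and $Y_1$ on $\Omega\times B$, both vanishing where $\sigma=0$, such that $|Y_1|\le\frac12$ and
\[
\dot Y_0=-9\mu Y_0+\sigma a-\sigma^MD_nZ,\qquad \dot Y_1=-9\mu Y_1-\sigma^MD_n(z-Z).
\]
Consequently, $Y=Y_0+Y_1$ satisfies
\begin{equation}\label{eq:Y}
\dot Y=-9\mu Y+\sigma a-\sigma^MD_nz .
\end{equation}
\end{lemma}

\begin{proof}
Along the orbit of a given point, put $\omega(t)=\exp(9\int_0^t\mu)$. Define
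\[
Y_1=\int_0^\infty\omega\,\sigma^MD_n(z-Z)\,dt .
\]
The integrand is at most $e^{9t}\cdot4^{-M}\cdot2e^{-10t}$ in absolute value. This gives continuity and the bound, and differentiation along the orbit gives the equation.

Next put $\zeta=\sigma a-\sigma^MD_nZ$. Where $s<1$, we have $\mu\to1$ in backward time, so $\int_{-\infty}^0\omega\zeta\,dt$ converges locally uniformly. Likewise, $-\int_0^\infty\omega\zeta\,dt$ converges locally uniformly where $s>0$. Both expressions solve the equation for $Y_0$. For $0<s<1$ we have $\omega(t)=\sigma(t)^9/\sigma(0)^9$, and
\[
\int_{-\infty}^\infty\sigma^9\zeta\,dt=\frac{\Mel_n}{I(1)}\int_{-\infty}^\infty\sigma^{12}\,dt-\Mel_n=0 .
\]
So the two expressions agree there, and together they define $Y_0$. All integrands vanish identically on orbits with $\sigma=0$.
\end{proof}

We extend the base system by five variables:
\begin{subequations}\label{eq:fiber}
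\begin{align}
\dot h&=0,\qquad \dot v=\mu v,\qquad \dot\rho=3\mu\rho,\\
\dot y&=-9\mu y+\rho-\sigma v^2-h^2\sigma^MD_nz,\label{eq:y}\\
\dot w&=-5\mu w+v\rho^2.\label{eq:w}
\end{align}
\end{subequations}
These equations commute with the scalings
\[
(h,v,\rho,y,w)\mapsto(\lambda h,\lambda v,\lambda^2\rho,\lambda^2y,\lambda^5w),\qquad\lambda>0 .
\]
We call $1,1,2,2,5$ the \emph{weights} of the variables. The quotient of $\R^5\setminus\{0\}$ by the scalings is the smooth four-dimensional sphere
\[
\Sigma=\{\mathcal N=1\},\qquad \mathcal N=h^{20}+v^{20}+\rho^{10}+y^{10}+w^4 .
\]

\begin{definition}[The Systems $\Gamma_n$]
Let $F$ be the right-hand side of \eqref{eq:fiber}, and let $\mathcal E=(h,v,2\rho,2y,5w)$. The system $\Gamma_n$ has the state space $X=\Omega\times B\times\Sigma$. Its vector field is \eqref{eq:base} on $\Omega\times B$ and $F-\frac1{20}\langle\nabla\mathcal N,F\rangle\,\mathcal E$ on $\Sigma$.
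\end{definition}

The state space is independent of $n$. The vector field is polynomial, its degree is bounded independently of $n$, and its coefficients are rational and computable from $n$. Its trajectories are the nonzero solutions of \eqref{eq:fiber}, rescaled to $\Sigma$. We always compute with the unscaled solutions.

\begin{proposition}\label{prop:gl}
Every $\Gamma_n$ is gradient-like, and its equilibria do not depend on $n$.
\end{proposition}

\begin{proof}
The chain recurrent points of \eqref{eq:clocks} are the vertices of $\Omega$, and $z=Z(u)$ on the largest invariant subset of $X$. Hence all chain recurrent points lie in the copies of $\Sigma$ over the vertices, with $z=0$. By Conley's theorem, it suffices to examine the flow on these copies.

There $\sigma=0$ and $\mu=\pm1$. Replace $y$ by $y-\mu\rho/12$ and $w$ by $w-\mu v\rho^2/12$. This polynomial change of variables commutes with the scalings and makes \eqref{eq:fiber} linear and diagonal. The rates divided by the weights are
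\[
0,\qquad\mu,\qquad\tfrac32\mu,\qquad-\tfrac92\mu,\qquad-\mu,
\]
and these are distinct. After taking signed roots of the coordinates according to their weights, the flow on $\Sigma$ becomes the gradient flow of a quadratic form with distinct eigenvalues. Its chain recurrent points are therefore the ten points on the coordinate axes. In the smooth chart where the corresponding coordinate is scaled to $\pm1$, the flow is linear and diagonal with nonzero rates. Finally, the Jacobian of $\Gamma_n$ is block triangular, and its $u$-block and $z$-block at a vertex are hyperbolic.
\end{proof}

\section{Undecidability of Completeness}\label{sec:und}
Let $\Gamma_*$ be the decoupled diagonal system on $\Omega\times[-1,1]^m\times S^4$ whose first factor is \eqref{eq:clocks}. Two changes of variables are needed to compare $\Gamma_n$ with $\Gamma_*$.

\begin{lemma}\label{lem:z}
There is a homeomorphism $(u,z)\mapsto(u,\hat z)$ from $\Omega\times B$ onto $\Omega\times[-1,1]^m$ such that $\dot{\hat z}=-\hat z$.
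\end{lemma}

\begin{proof}
If $z\ne Z(u)$, the backward solution of \eqref{eq:filter} is unbounded. It crosses the unit sphere exactly once, and transversally, say at time $-T\le0$ in the point $z^\circ$. For fixed $u$, the map $z\mapsto(T,z^\circ)$ is a bijection from $B\setminus\{Z(u)\}$ onto $[0,\infty)\times\partial B$. It is jointly continuous in $(u,z)$. Put $\hat z=e^{-T}z^\circ/\max_i|z_i^\circ|$, and put $\hat z=0$ if $z=Z(u)$. Since $\max|Z|<1$, we have $T\to\infty$ as $z-Z(u)\to0$. The map is thus a continuous bijection of compact spaces. Along trajectories, $z^\circ$ is constant and $\dot T=1$.
\end{proof}

\begin{lemma}\label{lem:block}
Let $i,j$ be positive integers with $l=i+j\le12$, and consider
\[
\dot\chi=i\mu\chi,\qquad\dot\psi=-j\mu\psi+\sigma^{12-l}\chi .
\]
There is a linear change of variables $(\chi,\psi)\mapsto(\alpha,\beta)$, polynomial in $s$ and invertible for all $s\in[0,1]$, such that
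\[
\dot\alpha=-\big(j(1-s)+is\big)\alpha,\qquad\dot\beta=\big(i(1-s)+js\big)\beta .
\]
\end{lemma}

\begin{proof}
Put
\[
\alpha=(1-s)^l\psi-\frac{I(s)}{s^l}\chi,\qquad\beta=s^l\psi+\frac{I(1)-I(s)}{(1-s)^l}\chi .
\]
The coefficients are polynomials because $l\le12$, and the determinant is $\pm I(1)\ne0$. For $0<s<1$, the quantities $H_1=\sigma^{-i}\chi$ and $H_2=\sigma^j\psi-I(s)H_1$ are constant along trajectories, and
\[
\alpha=s^{-j}(1-s)^iH_2,\qquad\beta=s^i(1-s)^{-j}\big(H_2+I(1)H_1\big).
\]
This gives the equations for $0<s<1$. They extend to $s=0,1$ as polynomial identities.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
The gradient-like polynomial systems $\Gamma_n$ satisfy the following dichotomy.
\begin{enumerate}
\item If $n\notin S$, then $\Gamma_n$ is conjugate to $\Gamma_*$. It has arbitrarily fine trace-complete Lyapunov abstractions, and it has the shadowing property.
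\item If $n\in S$, then there is $\epsilon>0$ such that no admissible timed automaton is $\epsilon$-accurate for $\Gamma_n$. Moreover, $\Gamma_n$ does not have the shadowing property.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $n\notin S$. By Lemma~\ref{lem:sign} and \eqref{eq:a}, we have $a\ge0$. Put $\rho^*=\sigma(v^2+h^2a)$, which satisfies $\dot\rho^*=3\mu\rho^*$, and define
\begin{equation}\label{eq:change}
\begin{aligned}
\tilde v&=v(v^2+h^2a)^2, &\qquad \tilde\rho&=\rho-\rho^*,\\
\tilde y&=y-h^2Y, & \tilde w&=w-v(\rho+\rho^*)\tilde y .
\end{aligned}
\end{equation}
Because $a\ge0$, the quintic $v\mapsto\tilde v$ is an increasing bijection of $\R$. This is the only place where $n\notin S$ is used. The other three substitutions are triangular. Hence, for each $(u,z)$, the map $(h,v,\rho,y,w)\mapsto(h,\tilde v,\tilde\rho,\tilde y,\tilde w)$ is a bijection of $\R^5$. It is continuous in all variables, and the new coordinates are homogeneous of weights $1,5,2,2,5$.

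From \eqref{eq:Y} and \eqref{eq:y} we obtain
\begin{equation}\label{eq:b1}
\dot{\tilde\rho}=3\mu\tilde\rho,\qquad\dot{\tilde y}=-9\mu\tilde y+\tilde\rho .
\end{equation}
The factor $v(\rho+\rho^*)$ evolves at the rate $4\mu$. Therefore
\[
\frac{d}{dt}\big(v(\rho+\rho^*)\tilde y\big)=-5\mu\,v(\rho+\rho^*)\tilde y+v\rho^2-v(\rho^*)^2 .
\]
We subtract this from \eqref{eq:w} and use $v(\rho^*)^2=\sigma^2\tilde v$ to get
\begin{equation}\label{eq:b2}
\dot{\tilde v}=5\mu\tilde v,\qquad\dot{\tilde w}=-5\mu\tilde w+\sigma^2\tilde v .
\end{equation}
Neither $n$ nor $z$ appears in \eqref{eq:b1} and \eqref{eq:b2}.

Apply Lemma~\ref{lem:block} to \eqref{eq:b1} with $(i,j)=(3,9)$ and to \eqref{eq:b2} with $(i,j)=(5,5)$. This gives coordinates $\alpha_1,\beta_1$ of weight $2$ and $\alpha_2,\beta_2$ of weight $5$. With signed roots, the vector
\[
\xi=\big(\alpha_1^{1/2},\ \alpha_2^{1/5},\ h,\ \beta_2^{1/5},\ \beta_1^{1/2}\big)
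\]
is homogeneous of weight $1$. Its coordinates evolve at the rates
\[
-\tfrac12(9-6s)<-1<0<1<\tfrac12(3+6s).
\]
Together with Lemma~\ref{lem:z}, this yields a continuous bijection from $X$ onto $\Omega\times[-1,1]^m\times S^4$ that carries $\Gamma_n$ to a diagonal system. By compactness, it is a conjugacy. Proposition~\ref{prop:diag} now gives the conjugacy to $\Gamma_*$. It also gives the abstractions, because clock functions pull back under a conjugacy.

The time-one map of $\Gamma_*$ is a product of a linear contraction and Morse--Smale diffeomorphisms of intervals and of $S^4$. Each factor has the shadowing property \cite{Pil}, hence so does the product. This proves the first part.

Suppose that $n\in S$. Consider the open subsets
\[
U_1=\{w>0\},\qquad U_2=\{v>0\},\qquad U_3=\{s>\tfrac34,\ |w|<h^5\}
\]
of $X$. We claim:
\begin{equation}\label{eq:never}
\text{no trajectory starts in $U_1$, visits $U_2$, and eventually remains in $U_3$.}
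\end{equation}
Indeed, $v$ never changes sign, so such a trajectory has $v>0$ throughout. By \eqref{eq:w}, $\dot w\ge-5\mu w$. Thus $w$ stays positive, and $\dot w\ge\frac52w$ once $s>\frac34$. Since $h$ is constant, $|w|<h^5$ eventually fails.

Next we find trajectories that come arbitrarily close to violating \eqref{eq:never}. By Lemma~\ref{lem:sign}, there is an interior orbit $u(t)$ with $a<0$. Along it, the quintic in \eqref{eq:change} has the double root $v=\sqrt{-a}$ for $h=1$. For every $\kappa\ge0$, equation \eqref{eq:Y} shows that
\[
z=Z(u),\qquad h=1,\qquad v=\sqrt{-a},\qquad\rho=0,\qquad y=Y,\qquad w=\kappa\sigma^{-5}
\]
defines an orbit $\gamma_\kappa:\R\to X$. These orbits have three properties.
\begin{itemize}
\item For small $\kappa>0$, there is a time $t_\kappa<0$ at which $w=1$. Since $v$ and $y$ are bounded, the points $\gamma_\kappa(t_\kappa)$ lie in a compact set $C_1\subset U_1$.
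\item The point $\gamma_0(0)$ lies in $U_2$. As $t\to\infty$, $\gamma_0(t)$ converges to the equilibrium $q\in U_3$ with $u=(1,\dots,1)$, $h=1$, and all other coordinates zero.
\item As $\kappa\to0$, $\gamma_\kappa\to\gamma_0$ uniformly on bounded time intervals.
\end{itemize}
Choose $\epsilon>0$ such that the closed $3\epsilon$-neighborhoods in $X$ of $C_1$, $\gamma_0(0)$, and $q$ lie in $U_1$, $U_2$, and $U_3$, respectively.

Assume that an admissible $\TA$ is $\epsilon$-accurate, and take $T$ from Lemma~\ref{lem:pump}. For small $\kappa>0$, the trajectory starting at $\gamma_\kappa(t_\kappa)$ passes within $\epsilon$ of $\gamma_0(0)$. Later it stays within $\epsilon$ of $q$ during an interval of length $T$. Some signal follows this trajectory within $\epsilon$. By Lemma~\ref{lem:pump}, another signal agrees with it up to the start of that interval and then stays within $2\epsilon$ of $q$ forever. Some trajectory follows the new signal within $\epsilon$, and this trajectory contradicts \eqref{eq:never}.

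Finally, sample $\gamma_\kappa$ at unit time steps from $t_\kappa$ until, at a positive time, it is within $\delta$ of $q$. Replace this last point by $q$ and continue with $q$ forever. For every $\delta>0$, this is possible when $\kappa$ is small. By uniform continuity of the flow on $[0,1]\times X$, a point that shadows these sequences closely enough would again contradict \eqref{eq:never}.
\end{proof}

\begin{corollary}\label{cor:main}
Each of the following properties is undecidable, and not even semi-decidable, for gradient-like polynomial systems of bounded degree on the fixed state space $X$:
\begin{enumerate}
\item having arbitrarily fine trace-complete Lyapunov abstractions;
\item having arbitrarily fine trace-complete abstractions by admissible timed automata, with cells of any shape;
\item having an $\epsilon$-accurate admissible timed automaton for every $\epsilon>0$;
\item being conjugate to $\Gamma_*$;
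\item the shadowing property.
\end{enumerate}
\end{corollary}

\begin{proof}
Property 4 implies 1 by Proposition~\ref{prop:diag}, property 1 implies 2, and 2 implies 3. By Theorem~\ref{thm:main}, each of the five properties therefore holds for $\Gamma_n$ exactly when $n\notin S$. The complement of $S$ is not recursively enumerable.
\end{proof}

An algorithm might still be hoped for when only reachable sets matter and a complete abstraction is known to exist. A subsystem of $\Gamma_n$ shows that there is none.

Let $\Gamma_n'$ be the restriction of $\Gamma_n$ to $X'=\{v=\rho=w=0,\ h\ge0\}$. It is gradient-like by Proposition~\ref{prop:gl}. In the coordinate $\bar y=y/h^2$, we have $X'=\Omega\times B\times\Rbar$. The values $\bar y=\pm\infty$ are invariant, and for finite values
\begin{equation}\label{eq:ybar}
\dot{\bar y}=-9\mu\bar y-\sigma^MD_nz .
\end{equation}
Let $E$ consist of the closed semialgebraic cells
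\[
e_-=\{s\le\tfrac14,\ \bar y\le-1\},\qquad e_+=\{s\ge\tfrac34,\ \bar y\ge1\},\qquad e_0=\mathrm{cl}\big(X'\setminus(e_-\cup e_+)\big).
\]
By \eqref{eq:ybar}, $\dot{\bar y}>0$ on the faces $\bar y=\pm1$ of $e_\pm$. Hence $e_+$, its interior, and the complement of $e_-$ are positively invariant, so $E$ is a slice-family in the sense of \cite{WS}. Let $p_-\in e_-$ be the equilibrium with $u=0$, $z=0$, $\bar y=-\infty$. Let $p_+\in e_+$ be the equilibrium with $u=(1,\dots,1)$, $z=0$, $\bar y=\infty$.

\begin{theorem}\label{thm:reach}
The following holds for the gradient-like polynomial systems $\Gamma_n'$.
\begin{enumerate}
\item The three conditions $n\in S$, $W^{\mathrm u}(p_-)\cap W^{\mathrm s}(p_+)\ne\emptyset$, and ``$e_+$ is reachable from $e_-$'' are equivalent.
\item For every $n$, there is an acyclic timed automaton with locations $E$ and one clock that is complete from $e_-$. It has no guard if $n\notin S$, and a single guard $c\ge t_n$ with real $t_n$ if $n\in S$.
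\item No algorithm computes from $n$ the set of reachable locations of an abstraction on $E$ that is complete from $e_-$. No computable function on $\mathbb N$ bounds $t_n$ for all $n\in S$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $n\in S$, and take an interior orbit of $\Omega$ with $\Mel_n<0$. Together with $z=Z(u)$, the function
\[
\bar y(t)=\sigma^{-9}\Big(\tfrac12\Mel_n-\int_{-\infty}^t\sigma^{M+9}D_nZ\Big)
\]
solves \eqref{eq:ybar}. The bracket tends to $\frac12\Mel_n<0$ as $t\to-\infty$ and to $-\frac12\Mel_n>0$ as $t\to\infty$. So this orbit connects $p_-$ to $p_+$. Any such orbit passes from $e_-$ to $e_+$, since these cells are neighborhoods of the two equilibria.

Let $n\notin S$. By Lemmas~\ref{lem:sign} and~\ref{lem:Y}, for finite $\bar y$,
\[
\frac d{dt}(\bar y-Y_1)=-9\mu(\bar y-Y_1)-\sigma^MD_nZ\le-9\mu(\bar y-Y_1).
\]
Hence $\bar y-Y_1$ remains negative if it starts negative. Since $|Y_1|\le\frac12$, every trajectory from $e_-$ satisfies
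\begin{equation}\label{eq:gap}
\bar y(t)<\tfrac12\qquad\text{for all }t\ge0 .
\end{equation}
This proves the first part.

For $n\in S$, let $t_n$ be the least time at which $e_+$ is reached from $e_-$; it exists by compactness. Put $t_n=\infty$ for $n\notin S$. The automaton has no invariants. It has an unguarded transition $e_-\to e_0$ that resets the clock and, if $t_n<\infty$, a transition $e_0\to e_+$ with guard $c\ge t_n$. As $\alpha_E(e_-)=\{e_-,e_0\}$, it can occupy $\{e_-,e_0\}$ at times $t<t_n$ and all of $E$ at times $t\ge t_n$. The system does the same. The equilibrium $p_-$ stays in $e_-$, a trajectory with $s=0$ and $\bar y=-e^{-9t}$ stays in $e_0$, and $e_+$ is positively invariant. This proves the second part.

In any abstraction that is complete from $e_-$, the location $e_+$ is reachable exactly when $n\in S$, which is undecidable. Suppose that a computable function $T(n)$ bounds $t_n$ on $S$. Then either some trajectory from $e_-$ reaches $\bar y\ge1$ by time $T(n)$, or \eqref{eq:gap} holds for all of them. The two cases are separated by a fixed distance in $X'$. They can be distinguished by integrating numerically up to time $T(n)$ from a sufficiently fine finite net in $e_-$, with Gr\"onwall's inequality bounding the error. This would decide $S$.
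\end{proof}

\begin{remark}
Letting the algorithm choose a finer partition does not help. Take any partition of $X'$ into closed cells in which the cells containing $p_+$ lie in $e_+$; this holds whenever the mesh is below a constant independent of $n$. An abstraction that is complete from $e_-$ reaches a cell containing $p_+$ exactly when $n\in S$.
\end{remark}

Theorems~\ref{thm:main} and~\ref{thm:reach} do not assume that stable and unstable manifolds are transversal. If the cells are prescribed, transversality does not restore decidability of reachability.

\begin{proposition}\label{prop:quadratic}
The quadratic system \eqref{eq:base} is gradient-like, and its stable and unstable manifolds intersect transversally. The half-space $\{D_nz<0\}$ is reachable from $\{z=0\}$ if and only if $n\in S$.
\end{proposition}

\begin{proof}
The system is gradient-like by the proof of Proposition~\ref{prop:gl}. Its stable manifolds are products of $B$ with stable manifolds in $\Omega$. Its unstable manifolds are graphs over unstable manifolds in $\Omega$, and at each of their points the tangent space projects onto the coordinate directions of $u$ with value less than $1$. The stable manifold through that point contains the directions with value greater than $0$ and all $z$-directions. Together these span the tangent space.

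A solution with $z(-T)=0$ is given at time $0$ by the integral \eqref{eq:Z} restricted to $[-T,0]$. If $n\notin S$, then $D_nz\ge0$ because $g_n\ge0$. If $n\in S$, then $D_nZ(u)<0$ for some $u$ by Lemma~\ref{lem:sign}, and the restricted integral converges to $Z(u)$ as $T\to\infty$.
\end{proof}

\section{Conclusion}\label{sec:concl}
The obstacle to complete abstraction pointed out in \cite{WS} is not merely numerical. For gradient-like polynomial systems on a compact set, no algorithm decides whether two invariant manifolds meet. No algorithm generates abstractions with the exact reachable sets, even when they are known to exist, and none decides whether arbitrarily fine trace-complete abstractions by admissible automata exist. The last property is not even semi-decidable, so no effectively checkable family of certificates can establish it in all cases where it holds.

The systems constructed here are special, their dimension is large, and their state spaces have a boundary. The results therefore leave room for procedures that terminate on generic systems or in low dimension. We do not know the least dimension in which the dichotomy of Theorem~\ref{thm:main} can occur, or whether it can be realized on a closed manifold.

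\appendix
\section{Timed Automata Details}\label{app:ta}
We recall the region equivalence of \cite{AD}. For an automaton with integer constants, it is an equivalence relation on states with finitely many classes. Equivalent states have the same location, and their clocks compare in the same way with all integers up to a bound, which we take to be at least $1$. A transition from one state can be matched by the same transition from any equivalent state, and a delay can be matched by some delay, so that the resulting states are again equivalent. A zero delay can be matched by a zero delay.

\begin{proof}[Proof of Lemma~\ref{lem:pump}]
The values of a signal are the labels of the locations in which the run spends positive time.

Suppose first that $\TA$ is acyclic, with $N$ locations and all constants at most $C$. A run has fewer than $N$ transitions. Within an interval of length $T=N(C+1)$, it therefore stays in one location for longer than $C$. At the end of this stay, all clocks exceed $C$ and the invariant holds. So the invariant imposes no upper bound, and the run may remain in this location forever.

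Suppose next that the constants are rational. After rescaling time, they are integers. Let $T$ be the number of region classes. Among the states of the run at the times $t_0,t_0+1,\dots,t_0+T$, two are equivalent, say at $t_1<t_2$. Adjoin a new clock that is never reset or tested. Equivalent states remain equivalent when this clock is given the value zero in both. Hence the segment of the run from $t_1$ to $t_2$ can be matched from any state equivalent to the one at $t_1$. The matching segment lasts at least one time unit, as the new clock shows. It spends positive time only in locations where the original segment does, and it ends in a state that is again equivalent to the one at $t_1$. Repeating this indefinitely gives the required run.
\end{proof}

\end{document}
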